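# Exactly Proper Decision Losses for Finite Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based generative model can be trained on the cost of the action that its samples recommend. With infinitely many samples this decision loss is a proper scoring rule. With the finite ensembles used in training it can favour the wrong distribution. We show that the defect can be removed exactly, and we determine the price. Our scores charge the realised cost of an action computed from $M$ samples, plus a spread term that does not involve the observation. For convex Lipschitz costs on the $d$-dimensional ball, and any outcome space, we construct an exactly proper score whose action has regret $O(\sqrt{d/M})$, or $O(d/(\lambda M))$ under $\lambda$-strong convexity. Both rates are optimal, although dimension-free rates are available without properness. For $K$ arbitrary actions the optimal regret is $K^{1/4}/\sqrt M$ up to logarithms, so the required ensemble grows as $\sqrt K$ rather than $\log K$. The convex construction rests on an exact simulation theorem: a fixed number of samples suffices to draw the solution of a randomly perturbed *population* convex programme. For scalar actions we obtain a closed formula that extends the two-member fair CRPS.

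## 1 Introduction

An energy trader who bids on an ensemble forecast cares about the cost of the resulting bid. Raeth and Ludwig (2026) make this cost part of the training objective. An optimisation layer computes the best action for the model's $M$ samples, and the cost of that action at the observed outcome is added to the energy score. The objective is justified by properness: nobody does better on average than by acting on the true distribution.

This justification concerns whole distributions, whereas the layer sees only $M$ draws. A model may therefore gain by distorting its distribution to steer the sampled action. For the energy score, the analogous problem is solved by a *fair* version that is exactly proper at finite $M$ (Ferro, 2014). For the decision loss, Raeth and Ludwig assume a uniform $O(1/M)$ bound on the bias and deduce that the training target lies near the truth.

We ask whether a decision loss can itself be made fair, and how close to optimal the scored action can then be. The table gives the answer in terms of worst-case regret, for large $M$.

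| Decision problem | Attainable without fairness | Optimal with fairness |
|---|---|---|
| Convex Lipschitz costs on the $d$-ball | $O(1/\sqrt M)$ | $\Theta(\sqrt{d/M})$ |
| The same, $\lambda$-strongly convex | $O(1/(\lambda M))$ | $\Theta(d/(\lambda M))$ |
| $K$ actions, bounded costs | $O(\sqrt{\log K/M})$ | $\widetilde\Theta(K^{1/4}/\sqrt M)$ |

**Contributions.**

- An optimisation layer whose output from finitely many samples has exactly the law of a perturbed population optimum (Theorem 1).
- A closed-form fair decision loss for scalar convex problems, including the wind power dispatch task of Raeth and Ludwig (Theorem 2).
- Matching bounds for convex problems, showing that fairness multiplies the required ensemble size by a factor of order $d$ (Theorem 3).
- Bounds that match up to logarithms for finite action sets, where the increase is exponential (Theorem 4).

Sections 2 and 3 set up the problem, Section 4 develops the tools, and Section 5 applies them. Appendix A contains the proofs.

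## 2 Ensemble Forecasts and Fair Scores

We suppress the model's input. The outcome $Y$ has distribution $F$ on a measurable space $\mathcal Y$. A forecast $\hat F$ is available through an ensemble $\hat y_{1:M}$ of independent draws, which are also independent of $Y$.

For an ensemble score $S(\hat y_{1:M},y)$, let $S(\hat F,y)$ be its mean over the ensemble, and let $S(\hat F,F)$ be its mean over both ensemble and outcome. The score is *fair* if

$$S(F,F)\le S(\hat F,F)\qquad\text{for all }F,\hat F.$$

It is *strictly fair* if equality forces $\hat F=F$. On Euclidean space, the score

$$\mathrm{ES}_{\rm fair}=\frac1M\sum_m|\hat y_m-y|-\frac1{2M(M-1)}\sum_{m,j}|\hat y_m-\hat y_j|$$

is strictly fair for $M\ge2$ among distributions with finite mean (Gneiting and Raftery, 2007; Ferro, 2014). Throughout, $|\cdot|$ is the Euclidean norm.

## 3 Decision-Making from Finite Ensembles

Let $c:\mathcal A\times\mathcal Y\to\mathbb R$ be a bounded measurable cost. Write $J_F(a)=\mathbb E_F\,c(a,Y)$, and let $a^*(F)$ minimise $J_F$. The population decision loss is $S_c(\hat F,y)=c(a^*(\hat F),y)$.

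The *plug-in* loss replaces $\hat F$ by the empirical distribution of the ensemble. It is generally unfair. For squared error, for example, its mean contains the term $\operatorname{Var}(\hat F)/M$, which rewards underdispersion.

The fair energy score suggests a form for the repair. Its first term is the cost of a randomised action, namely a random ensemble member. Its second term does not involve $y$.

**Definition 1.** An *$M$-member decision loss* is a score

$$S(\hat y_{1:M},y)=\int c(a,y)\,\pi(da\mid\hat y_{1:M})+R(\hat y_{1:M}),\tag{1}$$

where $\pi$ is a probability kernel on $\mathcal A$ and the *spread term* $R$ is bounded and measurable. Let $\pi_{\hat F}$ and $R_{\hat F}$ denote their means over an ensemble from $\hat F$. The *regret* of the loss is

$$\sup_F\Big[\int J_F\,d\pi_F-\min_aJ_F(a)\Big].$$

We write $\varepsilon_M(c)$ for the infimum of the regret over all fair $M$-member decision losses.

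A loss of this form uses the observation only through the cost of a feasible action. Regret $\varepsilon$ means that, for every forecast, this action is on average $\varepsilon$-optimal under that forecast. A constant action is trivially fair, so the difficulty is to obtain fairness and small regret together.

## 4 Fair Decision-Aware Training

### 4.1 Loss formulation

Take a map $T:\mathbb R^d\to\mathcal A$, a penalty $r$, and a random vector $\xi$ whose law does not depend on the forecast. Define

$$X_{\hat F}=\operatorname*{argmin}_x\big\{J_{\hat F}(Tx)+r(x)-\langle\xi,x\rangle\big\}.$$

Any ensemble score with mean

$$S(\hat F,F)=\mathbb E\big[J_F(TX_{\hat F})+r(X_{\hat F})-\langle\xi,X_{\hat F}\rangle\big]\tag{2}$$

is fair, because $X_F$ minimises the expression in brackets for each $\xi$. However, $X_{\hat F}$ solves a population problem. We must reproduce its law without knowing $J_{\hat F}$.

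**Combined loss.** If $S$ is fair, then $(1-w_d)\mathrm{ES}_{\rm fair}+w_dS$ is strictly fair for every $w_d\in[0,1)$, by adding the two defining inequalities. With any of the losses below, the finite-ensemble objective therefore has $F$ as its unique minimiser.

### 4.2 An exact optimisation layer

Let $\mathcal G$ be the set of convex functions $g:\mathbb R^d\to\mathbb R$ with $g(x)=2|x|^2$ for $|x|\ge2$, under uniform convergence. Fix an integer $k\ge0$, and give $\xi$ the density

$$Z^{-1}\big(1-|\xi|^2/144\big)^k,\qquad|\xi|<12.\tag{3}$$

For $g\in\mathcal G$, let $X(g)$ be the almost surely unique minimiser of $g(x)-\langle\xi,x\rangle$. Denote its law by $\nu(g)$, and put $b(g)=\mathbb E\langle\xi,X(g)\rangle$.

For a functional $\Psi$ with scalar or measure values, the *complete jackknife* is

$$\mathrm{Jack}_n\Psi(g_1,\dots,g_n)=\frac1{n!}\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}\,|I|^n\,\Psi\Big(\frac1{|I|}\sum_{j\in I}g_j\Big).\tag{4}$$

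**Theorem 1 (Exact simulation).** *Let $N=d+2k$.*

1. *For all arguments in $\mathcal G$, the signed measure $\mathrm{Jack}_N\nu$ is a probability measure, and $|\mathrm{Jack}_{N+1}b|\le36$.*
2. *If the arguments are i.i.d. random elements of $\mathcal G$ with mean $\bar g$, then*
$$\mathbb E\,\mathrm{Jack}_N\nu=\nu(\bar g),\qquad\mathbb E\,\mathrm{Jack}_{N+1}b=b(\bar g).$$

A draw from $\mathrm{Jack}_N\nu(g_1,\dots,g_N)$ thus has exactly the law of the perturbed population minimiser. No differentiability or curvature is assumed.

**Mechanism.** For smooth strongly convex $g$, the optimality condition is $\xi=\nabla g(X)$. The density of $X$ is therefore proportional to $(1-|\nabla g|^2/144)^k\det\nabla^2g$. This is a polynomial of degree at most $N$ in $g$, so $N$ samples estimate it without bias. The estimate is itself a density because mixed discriminants of positive semidefinite matrices are nonnegative.

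### 4.3 What fairness forces

Our lower bounds use one structural fact.

**Lemma 1.** *Suppose (1) is fair and $J_F=J_{F'}$. Then $\int c(a,y)\,(\pi_F-\pi_{F'})(da)$ does not depend on $y$.*

When the costs are rich enough to determine measures, this gives $\pi_F=\pi_{F'}$. A fair rule must then produce the same action law from noiseless samples as from very noisy samples with the same expected costs.

## 5 Three Decision Settings

### 5.1 Scalar Actions

**Setup.** Let $\mathcal A$ be a compact interval of length $D$, and let each $c(\cdot,y)$ be convex and $L$-Lipschitz. Take $M=2n$ and independent uniform variables $U_1,\dots,U_M$ on $[-L,L]$. Solve one problem per member,

$$a_m=\operatorname*{argmin}_{a\in\mathcal A}\{c(a,\hat y_m)-U_ma\},$$

and sort the solutions as $a_{(1)}\le\dots\le a_{(M)}$.

**Results.**

**Theorem 2.** *The score*

$$S=\frac{c(a_{(n)},y)+c(a_{(n+1)},y)}2-\frac L2\big(a_{(n+1)}-a_{(n)}\big),\tag{5}$$

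*averaged over the $U_m$, is a fair decision loss with regret at most $LD/(2\sqrt{M+1})$. If the costs are $\lambda$-strongly convex, its regret is at most $L^2/(\lambda(M+1))$.*

A single draw of the $U_m$ has the same expectation and can be used in training. For $M=2$, $L=1$ and $c(a,y)=|a-y|$ with $y\in\mathcal A$, formula (5) is the fair continuous ranked probability score (CRPS).

For the dispatch cost $-a+\lambda_0(a-P(y))_+^2$, with $a,P(y)\in[0,1]$, take $L=\max\{1,2\lambda_0-1\}$. Then $a_m=0$ if $U_m<-1$, and otherwise

$$a_m=\min\{1,\;P(\hat y_m)+(1+U_m)/(2\lambda_0)\}.$$

The whole layer reduces to sorting $M$ numbers.

### 5.2 Vector Actions

**Setup.** For $\lambda\in[0,1/2]$, let $\mathcal C_{d,\lambda}$ be the class of decision problems on the closed unit ball of $\mathbb R^d$ whose costs are $1$-Lipschitz and $\lambda$-strongly convex in the action. The outcome space is arbitrary, and $\lambda=0$ means ordinary convexity. Put

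$$\Gamma=\min\Big\{1,\ \sqrt{\frac dM},\ \frac d{\lambda M}\Big\}.$$

**Results.**

**Theorem 3.** *For all $d,M\ge1$,*

$$\frac{\Gamma}{2048}\le\sup_{c\in\mathcal C_{d,\lambda}}\varepsilon_M(c)\le576\,\Gamma.$$

*With $\varepsilon=576\,\Gamma$, the loss giving the upper bound satisfies $|R_{\hat F}|\le\varepsilon$. If $\lambda>0$, it also satisfies*

$$|S(\hat F,y)-S_c(\hat F,y)|\le\varepsilon+\sqrt{2\varepsilon/\lambda}\qquad\text{for all }\hat F,y.$$

Without fairness, regularised empirical minimisation has regret $O(1/\sqrt M)$. For $\lambda>0$, the plug-in action has regret at most $4/(\lambda M)$ (Shalev-Shwartz et al., 2010). Hence, for large $d$ and $M\ge d/\lambda^2$, there are problems on which *no spread term can make the plug-in action fair*.

Other constraint sets also admit fair losses with polynomial ensemble size.

**Proposition 1.** *Let $\mathcal A$ be any nonempty compact convex subset of the unit ball of $\mathbb R^d$, with convex $1$-Lipschitz costs. Then $\varepsilon_M(c)\le\varepsilon$ once $M$ exceeds a universal polynomial in $d$ and $1/\varepsilon$.*

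**Mechanism.** For the upper bounds, we fold $\mathbb R^d$ into $\mathcal A$ so that every cost becomes a member of $\mathcal G$, and apply Theorem 1. For the lower bound, note that a bounded gradient cannot have large variance in all $d$ directions at once. Lemma 1, however, lets us choose a different noise distribution for each direction. A fair rule pays for all $d$ choices simultaneously.

### 5.3 Finitely Many Actions

**Setup.** Let $\mathcal C_K$ be the class of problems with $K\ge2$ actions and costs in $[-1,1]$, again on arbitrary outcome spaces.

**Results.**

**Theorem 4.** *There is an absolute constant $C$ such that, for all $K\ge2$ and $M\ge1$,*

$$\frac1C\min\Big\{1,\frac{K^{1/4}}{\sqrt M}\Big\}\le\sup_{c\in\mathcal C_K}\varepsilon_M(c)\le C\,\frac{K^{1/4}\log^4(KM)}{\sqrt M}.$$

For small $\varepsilon$, a fair loss with regret $\varepsilon$ therefore needs $\widetilde\Theta(\sqrt K/\varepsilon^2)$ members in the worst case. By Hoeffding's inequality, the plug-in action needs only $O(\log K/\varepsilon^2)$.

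**Mechanism.** By Lemma 1, the action probabilities in the hardest problem are polynomials in the expected costs. They must detect whether any competitor beats a given action, and this requires degree of order $\sqrt K$. For the upper bound, we approximate the soft maximum at nearly this degree on a complex neighbourhood of the cube. The complex bounds keep the unbiased estimates of the action probabilities almost nonnegative, and a small correction makes them exactly so.

## 6 Related Work

**Fair scores.** Ferro (2014) characterises fair scores for binary outcomes and constructs examples for other outcomes. Kimpara et al. (2023) show that, on finite outcome spaces, the proper divergences implementable with a fixed sample are the polynomial ones. These results do not determine how well a fair score can represent a given decision problem through feasible actions. Raeth and Ludwig (2026) obtain approximate properness under their bias assumption. The threshold calculation behind Theorem 2 is related to the mixture representations of Schervish (1989) and Ehm et al. (2016).

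**Exact decisions from samples.** The closest earlier work is that of Dughmi et al. (2017). They use Bernoulli factories to sample exactly from exponential weights and so obtain exactly truthful mechanisms. Their payments correspond to our spread term. Blanchet et al. (2019) construct unbiased estimators of solutions of stochastic convex programmes. Both approaches use a random, unbounded number of samples. Here the ensemble size is fixed, and we determine its optimal order.

**Perturbed optimisation.** Linear perturbations are standard in online learning (Kalai and Vempala, 2005) and differentiable optimisation (Berthet et al., 2020). The Jacobian formula for a perturbed minimiser is used by Chaudhuri et al. (2011). Mixed discriminants of Hessians define mixed Monge–Ampère measures (Passare and Rullgård, 2004; Alesker, 2019). Formula (4) is both the classical polarisation identity and the highest-order jackknife (Schucany et al., 1971). Theorem 1 combines these ingredients with polynomial noise to obtain exactness and positivity together. Our folds are delta-convex maps in the sense of Veselý and Zajíček (1989).

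**Polynomial methods and lower bounds.** Lemma 1 is an envelope argument of the kind used in mechanism design (Milgrom and Segal, 2002). We combine it with Assouad's method (see Tsybakov, 2009) and the degree bound of Nisan and Szegedy (1994). The upper bound in Theorem 4 uses polar forms (Ramshaw, 1989) and the idea of fast decreasing polynomials (Ivanov and Totik, 1990).

## 7 Conclusion

Decision-aware training can target the true distribution exactly with a finite ensemble. For scalar convex actions, one perturbed solve per member and a sort are enough. In the worst case, exactness multiplies the required ensemble size by order $d$ for convex problems, and replaces $\log K$ by roughly $\sqrt K$ for finite ones.

The lower bounds concern exact fairness and scores of the form (1). Particular costs, such as squared error, can be much easier. The multivariate constructions settle the number of samples, but we do not give efficient algorithms for them, and their constants are large. Efficient evaluation, sharp rates for other constraint sets, and the empirical performance of (5) remain open.

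## Appendix A: Theory

### A.1 Proof of Theorem 1

**Continuity.** For $|\xi|<12$, every minimiser of $g(x)-\langle\xi,x\rangle$ satisfies $|x|<3$, because $\nabla g(x)=4x$ for $|x|\ge3$. The minimiser is unique for almost every $\xi$, since the finite convex conjugate of $g$ is differentiable almost everywhere. Unique minimisers on a compact set are continuous under uniform convergence of the objective. By dominated convergence, $\nu$ is weakly continuous and $b$ is continuous. In particular, the expressions in the theorem are measurable.

**Polarisation.** Suppose $\Psi(g)=W(g,\dots,g)$, where $W$ is affine in each of its $n$ arguments. Then

$$|I|^n\,\Psi\Big(\frac1{|I|}\sum_{j\in I}g_j\Big)=\sum_{\sigma:[n]\to I}W(g_{\sigma(1)},\dots,g_{\sigma(n)}).$$

Inclusion–exclusion in (4) leaves only the bijections. Thus $\mathrm{Jack}_n\Psi$ is the average of $W$ over all orderings of its arguments. In particular, $\mathrm{Jack}_n1=1$.

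**Smooth case.** Let $\psi_\delta$ be a radial mollifier supported in the ball of radius $\delta<1/2$, and set

$$g^\delta=(1-\delta)(g*\psi_\delta)+2\delta|x|^2.$$

The map $g\mapsto g^\delta$ is affine. Each $g^\delta$ is smooth and strongly convex, with gradient $4x$ for $|x|\ge5/2$. Its gradient is therefore a diffeomorphism of $\mathbb R^d$ that maps $\{|x|<3\}$ onto $\{|\xi|<12\}$. We first prove the theorem for these smoothed functions and omit the superscript.

Let $\mathsf D(H_1,\dots,H_d)$ be the mixed discriminant, the symmetric multilinear form with $\mathsf D(H,\dots,H)=\det H$. It is nonnegative on positive semidefinite matrices. Indeed, these are sums of matrices $vv^\top$, and

$$\mathsf D(v_1v_1^\top,\dots,v_dv_d^\top)=\det(v_1,\dots,v_d)^2/d!.$$

On $\{|x|<3\}$, define

$$W(g_1,\dots,g_N)=Z^{-1}\,\mathsf D(\nabla^2g_1,\dots,\nabla^2g_d)\prod_{j=1}^k\Big(1-\frac{\langle\nabla g_{d+2j-1},\nabla g_{d+2j}\rangle}{144}\Big).$$

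This is nonnegative, since all the gradients have norm below $12$, and it is affine in each argument. By the change of variables $\xi=\nabla g(x)$, its diagonal is the density of $\nu(g)$. Hence $\mathrm{Jack}_N\nu$ has the nonnegative density $W_{\rm sym}$, the symmetrisation of $W$. Its total mass is $\mathrm{Jack}_N1=1$.

Similarly, $b$ is the diagonal of the multi-affine functional

$$V(g_1,\dots,g_{N+1})=\int_{|x|<3}\langle\nabla g_{N+1}(x),x\rangle\,W_{\rm sym}(g_1,\dots,g_N)(x)\,dx.$$

Since $|V|\le12\cdot3$, we get $|\mathrm{Jack}_{N+1}b|\le36$.

Members of $\mathcal G$ are uniformly bounded and uniformly Lipschitz on bounded sets. For fixed $\delta$, the smoothed gradients and Hessians are thus uniformly bounded on $\{|x|<3\}$ and commute with expectation. Independence and Fubini's theorem give $\mathbb EW=W(\bar g,\dots,\bar g)$, and likewise for $V$. This proves part 2 in the smooth case.

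**General case.** As $\delta\to0$, we have $g^\delta\to g$ locally uniformly. The continuity argument gives $\nu(g^\delta)\to\nu(g)$ weakly and $b(g^\delta)\to b(g)$. The sum (4) is finite, and smoothing commutes with averaging. Part 1 therefore passes to the limit. Part 2 follows by dominated convergence, testing the measures against bounded continuous functions. ∎

### A.2 Proof of Lemma 1

By fairness,

$$H(F):=S(F,F)=\min_{\hat F}\Big\{\int J_F\,d\pi_{\hat F}+R_{\hat F}\Big\}$$

depends on $F$ only through $J_F$. Fix $y$ and put $F_t=(1-t)F+t\delta_y$. Applying fairness at $F$ and at $F_t$ gives

$$tS(F_t,y)\le H(F_t)-(1-t)H(F)\le tS(F,y).$$

The function $S(F_t,y)$ is a polynomial in $t$, so

$$S(F,y)=\lim_{t\downarrow0}\frac{H(F_t)-(1-t)H(F)}t.$$

The right side depends on $F$ only through $J_F$. Thus $S(F,y)=S(F',y)$, and the integral in the lemma equals $R_{F'}-R_F$. ∎

### A.3 Proof of Theorem 2

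For an interior point $\theta$ of $\mathcal A$, the events $\{a_m\le\theta\}$ and $\{U_m\le\partial_+c(\theta,\hat y_m)\}$ agree up to a null set. Here $\partial_+$ is the right derivative in the action. Consequently,

$$p(\theta):=\Pr(a_m\le\theta)=\frac{L+\partial_+J_{\hat F}(\theta)}{2L}.$$

Let $\xi$ be the median of $2n-1$ independent uniform variables on $[-L,L]$, and let $X$ minimise $J_{\hat F}(a)-\xi a$ over $\mathcal A$. Then

$$\Pr(X\le\theta)=\Pr\big(\mathrm{Bin}(2n-1,p(\theta))\ge n\big).$$

So $X$ has the law of the median of $2n-1$ of the $a_m$. Deleting one of the $2n$ members at random leaves the median $a_{(n)}$ or $a_{(n+1)}$, each with probability $1/2$. The first term of (5) therefore has mean $\mathbb E\,c(X,y)$.

Write $\xi=L(2V-1)$, where $V$ has density $n\binom{2n-1}n(v(1-v))^{n-1}$. With $p=p(\theta)$, direct integration gives

$$\mathbb E[\xi\mathbf 1\{X>\theta\}]=L\,\mathbb E[(2V-1)\mathbf 1\{V>p\}]=\frac L2\binom{2n}n\big(p(1-p)\big)^n=\frac L2\Pr(a_{(n)}\le\theta<a_{(n+1)}).$$

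Integrating over $\theta$ and using $\mathbb E\xi=0$ yields $\mathbb E[\xi X]=\frac L2\mathbb E[a_{(n+1)}-a_{(n)}]$. Hence $S(\hat F,F)=\mathbb E[J_F(X)-\xi X]$, which is minimised at $\hat F=F$.

For $\hat F=F$, optimality gives $J_F(X)-J_F(a^*)\le\xi(X-a^*)$. In the mean of the right side, we may replace $a^*$ by the midpoint of $\mathcal A$. Since $\mathbb E\xi^2=L^2/(M+1)$, the first regret bound follows. Under strong convexity, $|X-a^*|\le|\xi|/\lambda$, which gives the second. ∎

### A.4 Proof of Theorem 3

**Folding the ball.** Define

$$Tx=\begin{cases}x,&|x|\le1,\\(2/|x|-1)x,&1\le|x|\le2,\\0,&|x|\ge2,\end{cases}\qquad r(x)=\tfrac32(|x|^2-1)_++\tfrac12(|x|^2-4)_+.$$

We claim that $\langle v,Tx\rangle+r(x)$ is convex whenever $|v|\le1$. It is continuous, affine in the unit ball, and a convex quadratic outside radius $2$.

On the shell between these regions, put $u=x/|x|$ and write a direction as $w=\alpha u+w_\perp$. The second derivative of $\langle v,x\rangle/|x|$ in direction $w$ is

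$$-\big(2\alpha\langle v,w_\perp\rangle+\langle v,u\rangle|w_\perp|^2\big)/|x|^2.$$

Its modulus is at most $(|v_\perp|+|\langle v,u\rangle|)|w|^2\le\sqrt2|w|^2$. The Hessian of our function on the shell is thus at least $(3-2\sqrt2)I$.

The outward radial derivative jumps by $3-2\langle v,u\rangle>0$ at radius $1$, and by $2+\langle v,u\rangle>0$ at radius $2$. Tangential derivatives do not jump. The slope along every line is therefore nondecreasing, which proves the claim.

Each $c(\cdot,y)$ is a supremum of affine functions with slopes of norm at most $1$. It follows that

$$g_y(x)=c(Tx,y)-c(0,y)+r(x)+\tfrac72$$

is convex, and hence belongs to $\mathcal G$.

**The loss.** If $M\le d$, use the constant action $0$ and $R=0$. The regret is at most $1=\Gamma$.

Otherwise take $k=\lfloor(M-d-1)/2\rfloor$, so that $N+1\le M\le N+2$. Set

$$\hat\nu=\mathrm{Jack}_N\nu(g_{\hat y_1},\dots,g_{\hat y_N}),\qquad R=\int r\,d\hat\nu-\mathrm{Jack}_{N+1}b(g_{\hat y_1},\dots,g_{\hat y_{N+1}}),$$

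and let $\pi$ be the image of $\hat\nu$ under $T$. By Theorem 1, this is a decision loss with mean (2). It is therefore fair.

**Upper bound.** Under (3), $|\xi|^2/144$ has the $\mathrm{Beta}(d/2,k+1)$ law. Thus $\mathbb E|\xi|^2=144d/(N+2)\le144d/M$.

Fix $F$, and put $\Delta(x)=J_F(Tx)+r(x)-J_F(a^*)$. Since $Ta^*=a^*$ and $r(a^*)=0$, optimality of $X=X_F$ gives

$$\Delta(X)\le\langle\xi,X-a^*\rangle.\tag{6}$$

The regret at $F$ is at most $\mathbb E\Delta(X)$. As $|X-a^*|\le4$, the right side of (6) has mean at most $48\sqrt{d/M}$.

Now suppose $\lambda>0$. We have $|x-Tx|\le2(|x|-1)_+$, and so $r(x)\ge\frac38|x-Tx|^2$. Therefore

$$\Delta(x)\ge\tfrac\lambda2\big(|Tx-a^*|^2+|x-Tx|^2\big)\ge\tfrac\lambda4|x-a^*|^2.$$

Together with (6), this gives $|X-a^*|\le4|\xi|/\lambda$. The right side of (6) then has mean at most $576d/(\lambda M)$.

Since $\mathbb E\xi=0$ and $0\le r(X)\le\Delta(X)$, we also have

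$$R_F=\mathbb E[r(X)-\langle\xi,X-a^*\rangle]\in[-\varepsilon,0].$$

Finally, regret at most $\varepsilon$ and strong convexity give $\int|a-a^*(F)|^2\,\pi_F(da)\le2\varepsilon/\lambda$. The Lipschitz property yields the comparison with $S_c$.

**Lower bound.** Let the outcome be $y=(t,u,v,s)$, where $t\in[\lambda,1/2]$, $u,v\in\mathbb R^d$, $s\in\mathbb R$, and $|u|,|v|,|s|\le1/4$. Consider a production cost with uncertain prices and a shortfall penalty,

$$c(a,y)=\tfrac t2|a|^2-\langle u,a\rangle+(\langle v,a\rangle-s)_+.$$

This problem belongs to $\mathcal C_{d,\lambda}$. Take any fair decision loss, and suppose $J_F=J_{F'}$. Apply Lemma 1 at $(t,u,v,s)$ and at $(t,u,0,0)$. It shows that $\pi_F$ and $\pi_{F'}$ give the same integral to every function $(\langle v,a\rangle-s)_+$. These integrals determine the law of each $\langle v,a\rangle$. By the Cramér–Wold theorem, $\pi_F=\pi_{F'}$.

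Put

$$\kappa=\min\{1,\sqrt{d/M}\},\qquad\delta=\frac{\kappa}{16\sqrt d},\qquad\tau=\max\{\lambda,\kappa/16\}.$$

For $\sigma\in\{\pm1\}^d$, consider the distributions with $t=\tau$, $v=0$, $s=0$ and $\mathbb Eu=\delta\sigma$. They share one expected cost, and hence one action law $\pi_\sigma$. The optimum $\delta\sigma/\tau$ lies in the ball, and an action $a$ has excess cost $\frac\tau2|a-\delta\sigma/\tau|^2$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $i$. Realise both means by keeping all other coordinates of $u$ deterministic and taking $u_i\in\{\pm1/8\}$. This respects $|u|\le1/4$. The two outcome laws have Hellinger affinity $\sqrt{1-64\delta^2}$. By data processing,

$$\mathrm{TV}(\pi_\sigma,\pi_{\sigma'})^2\le1-(1-64\delta^2)^M\le64M\delta^2\le\tfrac14.$$

It follows that $\pi_\sigma(a_i\sigma_i\le0)+\pi_{\sigma'}(a_i\sigma_i'\le0)\ge1/2$. Each coordinate with $a_i\sigma_i\le0$ contributes at least $\delta^2/(2\tau)$ to the excess cost. Averaging over $\sigma$ and summing over $i$ bounds the regret below by

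$$\frac{d\delta^2}{8\tau}=\min\Big\{\frac\kappa{128},\frac{\kappa^2}{2048\lambda}\Big\}\ge\frac\Gamma{2048}.\qquad∎$$

### A.5 Proof of Proposition 1

Work in the affine hull of $\mathcal A$; the case of a single point is trivial. John's theorem gives an ellipsoid inside $\mathcal A$ whose $d$-fold dilation contains $\mathcal A$. After an affine change of coordinates, $\mathcal A$ lies between the centred balls of radii $1/d$ and $1$. The costs become at most $d$-Lipschitz, and we divide them by $d$. The gauge $\gamma$ of $\mathcal A$ is convex and satisfies $|x|\le\gamma(x)\le d|x|$.

Fix $\eta\in(0,1/2)$. Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ below $1-\eta$ and to $0$ above $1$, with $|\phi'|=O(\eta^{-1})$ and $|\phi''|=O(\eta^{-2})$. Let $\chi(t)=C\eta^{-3}(t-1+2\eta)_+^2$. For a large absolute constant $C$, we have on $[1-\eta,1]$

$$\chi'\ge3|\phi'|,\qquad\chi''\ge3|\phi''|+\phi'^2/(2\eta).$$

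For $|v|\le1$, the function $\phi(t)\langle v,x\rangle+\eta|x|^2+\chi(t)$ is then jointly convex and nondecreasing in $t$ on $\{|x|\le3\}\times\mathbb R$. It remains convex when we substitute $t=\gamma(x)$. Define

$$Tx=\phi(\gamma(x))x\in\mathcal A,\qquad r(x)=\max\{\eta|x|^2+\chi(\gamma(x)),\ 2B(|x|^2-1)\},$$

where $B=O(d^2\eta^{-3})$ is large enough that the second entry dominates for $|x|\ge2$.

The first entry dominates on a neighbourhood of the unit ball, and $T=0$ outside that ball. Thus $\langle v,T\rangle+r$ is locally convex everywhere, and hence convex. Up to an additive constant, $(c(Tx,y)+r(x))/B$ belongs to $\mathcal G$.

For $M>d$, apply the construction of A.4 to $c/B$ and $r/B$, and multiply the score by $B$. Compare the minimiser with $x=(1-2\eta)a^*$, which has $Tx=x$ and $r(x)\le\eta$. This gives regret at most $3\eta+48B\sqrt{d/M}$. Undoing the division by $d$ and taking $\eta=\varepsilon/(6d)$, for $\varepsilon\le1$, proves the claim. ∎

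### A.6 Proof of the lower bound in Theorem 4

Let $n$ be the least degree of a polynomial that approximates the indicator of $(1,\dots,1)$ within $1/3$ on $\{\pm1\}^{K-1}$. Then $n\ge1$, and $n=\Omega(\sqrt K)$ by Nisan and Szegedy (1994).

Take $\mathcal Y=[-1,1]^K$ and $c(i,y)=y_i$. By Lemma 1, the action law of a fair loss depends only on the mean $\mu$ of the forecast. Let $p(\mu)$ be the probability of action $K$.

Choose a simplex in the cube with $0$ in its interior, and represent $\mu$ by its barycentric distribution on the vertices. This shows that $p$ agrees near $0$ with a polynomial $\sum_{j\le M}p_j$, where $p_j$ is homogeneous of degree $j$.

For $x$ in the cube, the mean $tx$ can also be realised by the outcome $sx$, where $s\in\{\pm1\}$ has mean $t$. Let $f(s_1,\dots,s_M)=\pi(K\mid s_1x,\dots,s_Mx)$, with Fourier–Walsh coefficients $\hat f(I)$. Then

$$p(tx)=\sum_{I\subseteq[M]}\hat f(I)\,t^{|I|},\qquad|t|\le1.$$

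Comparing coefficients near $t=0$ gives $p_j(x)=\sum_{|I|=j}\hat f(I)$.

Set $t=\min\{1,\sqrt{n/(300M)}\}$. Since $0\le f\le1$, Cauchy–Schwarz and Parseval's identity yield

$$\Big|p(tx)-\sum_{j<n}t^jp_j(x)\Big|^2\le\sum_{j\ge n}\binom Mjt^{2j}\le\sum_{j\ge1}\Big(\frac e{300}\Big)^j<\frac1{100}.$$

Suppose the regret is at most $t/5$, and take $x=(x',0)$ with $x'\in\{\pm1\}^{K-1}$. If $x'=(1,\dots,1)$, every action except $K$ has excess cost $t$, so $p(tx)\ge4/5$. Otherwise action $K$ has excess cost $t$, so $p(tx)\le1/5$. The truncated polynomial thus approximates the indicator within $3/10$ and has degree below $n$, a contradiction. Hence $\varepsilon_M(c)\ge t/5$. ∎

### A.7 Proof of the upper bound in Theorem 4

**Setup.** For large absolute constants $C_0,C_1$, put

$$\ell=\lceil C_0\log(KM)\rceil,\qquad\beta=\frac{\sqrt M}{C_1K^{1/4}\ell^3},\qquad\rho=\frac1{\beta\ell^2},\qquad\Lambda(w)=\frac1\beta\log\sum_{i=1}^Ke^{\beta w_i}.$$

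We use the principal logarithm. We may assume $\beta\ge\ell$, since otherwise a constant action meets the bound.

Below, $C$ denotes absolute constants independent of $C_0$ and $C_1$. A quantity is *negligible* if its modulus is at most $(KM\ell)^Ce^{-\ell}$. Taking $C_0$ large makes each such quantity smaller than any prescribed inverse power of $KM\ell$.

We use Bernstein's growth inequality. If $P$ has degree $n$ and $|P|\le1$ on $[-1,1]$, then $|P(z)|\le|z+\sqrt{z^2-1}|^n$, with the branch of modulus at least $1$. In particular, $|P(z)|\le e^{n|z|}$ everywhere, and $|P|\le C$ within distance $n^{-2}$ of the interval.

**Lemma 2.** *There is a real polynomial $\Phi_1$ of degree at most $C\sqrt K\beta\ell^4$ such that $\Phi_1-\Lambda$ is negligible whenever $|\operatorname{Re}w_i|\le4$ and $|\operatorname{Im}w_i|\le2\rho$ for all $i$.*

*Proof.* **Step 1: a clipped exponential.** Let $f(x)=\min\{e^{\beta x},e\}$ and $\tau=1/(\beta\ell)$. Convolve $f$ with the centred Gaussian density of variance $\tau^2$, and multiply by $e^{-1/(2\ell^2)}$. The resulting entire function satisfies, for standard normal $\zeta$,

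$$h(x+\mathrm iy)=\exp\Big(\frac{y^2}{2\tau^2}-\frac1{2\ell^2}\Big)\,\mathbb E\big[f(x+\tau\zeta)e^{\mathrm iy\zeta/\tau}\big].$$

Since $\log f$ is $\beta$-Lipschitz,

$$|h(x+\mathrm iy)/f(x)-1|\le C/\ell\qquad\text{for }|y|\le2\rho.\tag{7}$$

Without clipping, the same formula gives $e^{\beta(x+\mathrm iy)}$. For $x\le0$, clipping matters only when $\zeta>\ell$. Hence

$$|h(x+\mathrm iy)-e^{\beta(x+\mathrm iy)}|\le2\,\mathbb E[e^{\zeta/\ell}\mathbf 1\{\zeta>\ell\}]\le e^{-\ell}\qquad\text{for }x\le0,\ |y|\le2\rho.\tag{8}$$

We also have $|h|\le e^{3/2}$ for $|y|\le\tau$, and so on the ellipse with foci $\pm10$ and minor semi-axis $\tau$. On the confocal ellipse with minor semi-axis $\tau/2$, the degree-$n$ Chebyshev truncation therefore has error at most $(C/\tau)e^{-n\tau/C}$. This gives a real polynomial $\tilde h$ of degree at most $C\beta\ell^2$ such that $\tilde h-h$ is negligible for $|x|\le9$, $|y|\le2\rho$.

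**Step 2: a polynomial switch.** Choose $\alpha=C/\ell\ge2/\ell$ so that (7) implies $|\arg h|\le\alpha$. Let

$$\Sigma=\{s:|s|\le4K,\ |\arg s|\le\alpha\}\cup\{0\}.$$

For odd $n$, define a polynomial $u_n$ of degree $(n-1)/2$ by

$$u_n(16K\sin^2\varphi)=\frac{\sin n\varphi}{n\sin\varphi}.$$

Let $m=3^{j_0}$ be the least power of $3$ that is at least $200\sqrt K$. For large $C_0$, we have $\alpha j_0\le1/18$. Set

$$q(s)=\prod_{j=1}^{j_0}u_{3^j}(s)^{m/3^j},\qquad G=1-q^\ell.$$

Then $G(0)=0$ and $\deg G\le\ell mj_0/2\le C\sqrt K\ell^2$.

For $s\in\Sigma$, put $\omega=\sqrt{s/(16K)}$ and $\varphi=\arcsin\omega$. Since $|\omega|\le1/2$, we have $|\operatorname{Im}\varphi|\le2|\operatorname{Im}\omega|\le\alpha|\omega|$. The quotient defining $u_n$ is an average of $n$ exponentials $e^{\mathrm ij\varphi}$ with $|j|<n$. Bounding it in this way, or directly, gives

$$|u_n(s)|\le e^{n\alpha|\omega|}\min\{1,1/(n|\omega|)\}.$$

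If $m|\omega|<3$, then $|q(s)|\le e^{3\alpha j_0}$. Otherwise some $j\in[j_0]$ satisfies $3\le3^j|\omega|<9$. Using the second entry of the minimum for that factor gives

$$|q(s)|\le\exp\big(\alpha j_0m|\omega|-m|\omega|/9\big)\le e^{-m|\omega|/18}.$$

As $\alpha\ell=C$ and $j_0\le C\log K$, we conclude that

$$|G|\le K^C\ \text{ on }\Sigma,\qquad|G-1|\le e^{-\ell}\ \text{ on }\Sigma\cap\{|s|\ge1/2\}.\tag{9}$$

The sector $\Sigma$ is a union of segments of length $4K$. By Bernstein's inequality and Cauchy's estimate, $|G'|\le(K\ell)^C$ within distance $\frac12(\deg G)^{-2}$ of $\Sigma$. Thus a negligible displacement of a point of $\Sigma$ changes $G$ negligibly.

**Step 3: integration over levels.** Consider the polynomial

$$P(w)=\int_{-4}^5G\Big(\sum_i\tilde h(w_i-\theta)\Big)\,d\theta,$$

which has the required degree. Fix $w$ in the stated region. Put $x_*=\max_i\operatorname{Re}w_i$ and $E=\sum_ie^{\beta w_i}$.

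For $\theta\le x_*$, we have $1\le\sum_if(\operatorname{Re}w_i-\theta)\le eK$. By (7), $\sum_ih(w_i-\theta)$ lies in $\Sigma$ and has modulus at least $1/2$. By (9), the integrand is $1$ up to a negligible error.

For $\theta\ge x_*$, the point $Ee^{-\beta\theta}$ lies in $\Sigma$. By (8), the integrand is $G(Ee^{-\beta\theta})$ up to a negligible error. With $s_*=Ee^{-\beta x_*}$, it follows that

$$P(w)=x_*+4+\frac1\beta\int_{Ee^{-5\beta}}^{s_*}\frac{G(s)}s\,ds+\text{negligible}.$$

The lower limit has modulus at most $Ke^{-\ell}$. Since $G(0)=0$ and $|G'|\le(K\ell)^C$ on $\Sigma$, we may replace it by $0$.

The integrand is a polynomial, so we may integrate from $0$ to $1$ and then from $1$ to $s_*$. The second segment has length at most $K+1$ and lies in $\Sigma\cap\{\operatorname{Re}s\ge1/2\}$. By (9), it contributes $\log s_*$ up to a negligible error. The first segment contributes a real constant independent of $w$. Since $x_*+\beta^{-1}\log s_*=\Lambda(w)$, subtracting a constant from $P$ proves the lemma. ∎

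Every polynomial $p$ on $\mathbb R^K$ of degree at most $M$ has a unique *polar form* $p^\sharp(z_1,\dots,z_M)$. This form is symmetric, affine in each argument, and equal to $p$ on the diagonal. For bounded i.i.d. arguments, $\mathbb Ep^\sharp=p(\mathbb Ez_1)$.

**Lemma 3.** *Let $z_1,\dots,z_M\in[-1,1]^K$ have average $\mu$. Let $H_k$ be the largest modulus of the coefficient of $t^k$ in $p(\mu+tu)$, over $\|u\|_\infty\le1$. Then*

$$|p^\sharp(z_1,\dots,z_M)-p(\mu)|\le\sum_{k=2}^MH_k\big(14\sqrt{k/M}\big)^k.$$

*Proof.* Put $v_j=z_j-\mu$, and let $e_k$ be the $k$-th elementary symmetric polynomial of the $v_j$ in the symmetric tensor algebra. Polarising Taylor's formula gives

$$p^\sharp=p(\mu)+\sum_{k=1}^M\frac{\nabla^kp(\mu)[e_k]}{M(M-1)\cdots(M-k+1)}.$$

By the polarisation identity, the $k$-linear form $\nabla^kp(\mu)$ has norm at most $k^kH_k$ with respect to $\|\cdot\|_\infty$. The denominator is at least $(M/e)^k$.

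Because $e_1=0$, Newton's identities read

$$\sum_ke_kt^k=\exp\Big(\sum_{n\ge2}\frac{(-1)^{n-1}t^n}n\sum_jv_j^n\Big).$$

Since $\|v_j\|_\infty\le2$, a symmetric $k$-linear form of norm one, evaluated at $e_k$, is bounded by the coefficient of $t^k$ in $\exp(M\sum_{n\ge2}(2t)^n/n)$. This series has nonnegative coefficients. Evaluating it at $t=\frac14\sqrt{k/M}$ bounds that coefficient by $(4e^{1/4}\sqrt{M/k})^k$. Combining the three estimates and using $4e^{5/4}<14$ proves the lemma. ∎

**Near positivity.** Let $\bar\mu$ be the average of the coordinates of $\mu$, and set

$$\Phi_0(\mu)=\bar\mu+\Phi_1(\mu-\bar\mu\mathbf 1).$$

Its degree is at most $D=C\sqrt K\beta\ell^4$, and its partial derivatives sum to $1$. Since $\Lambda(\mu)=\bar\mu+\Lambda(\mu-\bar\mu\mathbf 1)$, the difference $\Phi_0-\Lambda$ is negligible for $|\operatorname{Re}w_i|\le2$, $|\operatorname{Im}w_i|\le\rho$. By Cauchy's estimates, its first and second partial derivatives are bounded by a negligible $\delta\le1$ for $|\operatorname{Re}w_i|\le3/2$, $|\operatorname{Im}w_i|\le\rho/2$.

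Our choice of $\beta$ gives $D/\rho+\ell/\rho^2\le CM/C_1^2$, and in particular $D\le M$. Apply Lemma 3 to $p=\partial_i\Phi_0$, and write $s=\partial_i\Lambda(\mu)\in(0,1)$.

For complex $|t|\le\rho/2$, we have $|\partial_i\Lambda(\mu+tu)|\le2s$, because $\beta\rho=\ell^{-2}$. Cauchy's estimate gives

$$H_k\le(2s+\delta)(2/\rho)^k.\tag{10}$$

For real $|t|\le1/2$, we have $|p(\mu+tu)|\le2$. Bernstein's inequality gives $|p(\mu+tu)|\le2e^{2D|t|}$ for all complex $t$, and so $H_k\le2(2eD/k)^k$. Taking the geometric mean with (10),

$$H_k\le3\big(4eD/(\rho k)\big)^{k/2}.\tag{11}$$

Use (10) for $k\le\ell$ and (11) for $k>\ell$. For large $C_1$, the corresponding terms in Lemma 3 are at most $(2s+\delta)4^{-k}$ and $3\cdot4^{-k}$. For all arguments in the cube, it follows that

$$(\partial_i\Phi_0)^\sharp\ge s-\delta-\frac{2s+\delta}{12}-4^{-\ell}\ge-2\delta-4^{-\ell}.\tag{12}$$

**Exact positivity and convexity.** Define

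$$\Phi(\mu)=\Big(1-\frac1M\Big)\Phi_0(\mu)+\frac1M\Big(\bar\mu+\frac{|\mu-\bar\mu\mathbf 1|^2}{8K}\Big).$$

The partial derivatives of the last bracket are affine, sum to $1$, and are at least $1/(2K)$ on the cube. The error in (12) is negligible, so the polar forms $(\partial_i\Phi)^\sharp$ are nonnegative. They also sum to $1$.

The Hessians of both parts of $\Phi$ annihilate $\mathbf 1$. On $\mathbf 1^\perp$, the Hessian of $\Phi_0$ is at least $-K\delta I$, because $\Lambda$ is convex. The Hessian of the bracket there is $I/(4K)$. Hence $\Phi$ is convex on the cube.

**The loss.** Let $z(y)=-(c(1,y),\dots,c(K,y))$ and $\mu_F=\mathbb E_Fz(Y)$. Evaluating polar forms at $z(\hat y_1),\dots,z(\hat y_M)$, set

$$\pi(i\mid\hat y_{1:M})=(\partial_i\Phi)^\sharp,\qquad R=\big(\langle\nabla\Phi(\mu),\mu\rangle-\Phi(\mu)\big)^\sharp.$$

This is a decision loss with $\pi_{\hat F}=\nabla\Phi(\mu_{\hat F})$. By convexity,

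$$S(\hat F,F)=-\Phi(\mu_{\hat F})-\langle\nabla\Phi(\mu_{\hat F}),\mu_F-\mu_{\hat F}\rangle\ge-\Phi(\mu_F)=S(F,F),$$

so the loss is fair.

Exponential weights satisfy $\langle\nabla\Lambda(\mu),\mu\rangle\ge\max_i\mu_i-(\log K)/\beta$. The regret is therefore at most

$$\frac{\log K}\beta+K\delta+\frac2M=O\Big(\frac{K^{1/4}\log^4(KM)}{\sqrt M}\Big).\qquad∎$$
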